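\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\tr}{^\mathrm{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\defeq}{\doteq}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\hs}{\hat{\sigma}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The Optimal Size of Distribution-Free Confidence Ellipsoids for Every Regression Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sign-Perturbed Sums (SPS) method gives finite-sample confidence ellipsoids for least-squares and ridge regression when the noises are independent and symmetric. Its known size bounds require well-spread inputs, and they do not say how small a region with the same guarantee could be. This paper determines the smallest possible size for every design matrix, every norm bound on the parameter and every quadratic error measure. At a fixed confidence level, the upper and lower bounds agree up to a factor of order $\sqrt{\ln n}$, where $n$ is the sample size, and a constant factor in the miscoverage probability $\delta$. The optimal size is a sum of two terms. The first comes from a single semidefinite program, and measures how much estimation error can be disguised as heteroscedastic noise. The second measures the excitation left after deleting about $\log_2(1/\delta)$ samples. A studentized SPS region and its outer ellipsoid attain the bound. No rank, excitation or coherence condition is used, and no constant depends on the dimension.
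\end{abstract}

\end{frontmatter}

\section{Introduction}
An identified model can be used for robust design only if its error is quantified. For linear regression, the Sign-Perturbed Sums (SPS) method \citep{csaji2015} does this at any sample size, using only the independence and symmetry of the noises. Their scales may be unknown and may differ from sample to sample. An ellipsoidal outer approximation (EOA) summarizes the resulting region.

Probably approximately correct (PAC) bounds on the size of SPS regions and ellipsoids were proved by \citet{sc2024a,sc2024b}, and \citet{care2022} characterized when the regions are bounded. Recently, \citet{sc2026} extended the EOA and its analysis to ridge regression, the usual remedy for poor excitation. Their bound still requires that any $d$ regressors span the $d$-dimensional parameter space and that no sample has large leverage. It also grows with the regularization parameter. This raises a question that does not depend on any algorithm: \emph{for a given experiment, how small can a distribution-free confidence region be?}

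For Gaussian noise of known variance, such questions have design-by-design answers. Intervals for linear functionals are governed by a modulus of continuity \citep{donoho1994,cailow2004}, and estimation risk by a semidefinite program (SDP) \citep{jn2018}. The squared radius of a confidence ball in $\BR^d$ can drop from order $d$ to order $\sqrt d$ at favorable parameters, but no further \citep{li1989,baraud2004}.

For unknown and unequal noise scales, the literature mainly studies particular procedures. Quadratic variance estimators go back at least to \citet{rao1970}, and give asymptotically valid inference under leverage conditions \citep{cjn2018,kss2020}. \citet{pp2025} study the designs on which standard robust test statistics admit a valid critical value. Wild refitting \citep{wainwright2025} bounds the error of regularized estimators under symmetric noise, in terms that include an unobserved pilot error. We know of no earlier characterization of the optimal size that holds for all designs.

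In this work we show that there are only two obstructions to small distribution-free regions. First, signal may be mistaken for noise with unequal variances, as in the factor analysis problem of \citet{frisch1934}. Second, a few informative samples may be cancelled by unlucky noise signs. Our main contributions are:
\begin{enumerate}
\item Two design quantities, $\varrho$ and $\omega_k$, are introduced to measure these effects. Every distribution-free region has diameter at least of order $\varrho+\omega_k$.
\item A studentized SPS region and its outer ellipsoid attain this order on every design, up to $\sqrt{\ln n}$ and a factor depending only on the confidence level.
\item Explicit forms of the optimal size are derived for ridge regression and for least squares (LS).
\item Examples show that neither $\sqrt{\ln n}$ nor a polynomial factor in $1/\delta$ can be dropped from the upper bound.
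\end{enumerate}

{\em Notations:} $[n]\defeq\{1,\dots,n\}$, and $e_t$ is a standard basis vector. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\fro{\cdot}$ for the Frobenius norm, $\norm{\cdot}_*$ for the nuclear norm and $\circ$ for the entrywise product. Also, $\lambda_+(A)\defeq\max\{\lambda_{\max}(A),0\}$. The vectors supported on $S\subseteq[n]$ form $\BR^S$, and a vector is $k$-sparse if it has at most $k$ nonzero entries. The letter $C$ denotes absolute constants, and $\asymp$ is equality up to such constants. We set $0\cdot\infty=0$ and $0/0=0$.

\section{Problem setting}
We observe
\begin{equation}
Y_t=\varphi_t\tr\theta^*+W_t,\qquad t\in[n],
\end{equation}
with deterministic regressors $\varphi_t\in\BR^d$. In vector form, $y=\Phi\theta^*+w$. The matrix $\Phi\in\BR^{n\times d}$ is arbitrary, and $d>n$ is allowed. Let $\tilde R\defeq\Phi\tr\Phi$ and $R\defeq\tilde R+\lambda I$, where $\lambda$ is a ridge parameter.

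Fix a nonzero matrix $G$ with $d$ columns. The size of a region $\CC\subseteq\BR^d$ is
\begin{equation}
\diam(\CC)\defeq\sup\nolimits_{\theta,\theta'\in\CC}\norm{G(\theta-\theta')}.
\end{equation}
Up to normalization, $G=R^{1/2}$ gives the metric of \citet{sc2026}. The choice $G=I$ gives the parameter error, and $G=x\tr$ gives the length of an interval for $x\tr\theta^*$.

\subsection{Assumptions}
Fix $\sigma>0$ and radii $0\le\ell\le L\le\infty$ with $L>0$. As in \citep{cailow2004}, coverage is required on one class of systems, and size is evaluated on a subclass.

\begin{assum}\label{as:valid}
{\em The noises $\{W_t\}$ are independent and symmetric about zero, and $\norm{\theta^*}\le L$.}
\end{assum}
A possibly randomized region $\CC$ is called \emph{$\delta$-valid} if $\BP(\theta^*\in\CC)\ge1-\delta$ whenever Assumption \ref{as:valid} holds. Membership and diameter are taken to be measurable. The usual SPS guarantee corresponds to $L=\infty$.

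\begin{assum}\label{as:size}
{\em We have $\norm{\theta^*}\le\ell$, and $\BE\exp(uW_t)\le\exp(u^2\sigma^2/2)$ for all $u\in\BR$ and $t\in[n]$.}
\end{assum}
This assumption is used only to bound sizes. The setting of \citet{sc2026} is $\ell<L=\infty$. The case $\ell=L=\infty$ is unregularized regression, and $\ell=0$ is the validation of a nominal model.

\subsection{Two measures of the design}
For a symmetric $n\times n$ matrix $A$, let
\begin{equation}\label{eq:h}
\begin{aligned}
h(A)\defeq{}&\ell^2\lambda_+(\Phi\tr A\Phi)+\sigma\ell\norm{A\Phi}\\
&+\sigma^2\trace A+\sigma^2\fro A.
\end{aligned}
\end{equation}
The first measure is defined by
\begin{equation}\label{eq:sdp}
\begin{aligned}
\varrho^2\defeq\min_{T,\,A,\,\kappa\ge0}\ &h(A)+\kappa L^2\\
\text{s.t. }\ &(G-T\Phi)\tr(G-T\Phi)\preceq\Phi\tr A\Phi+\kappa I,\\
&\norm{Te_t}^2\le A_{tt},\quad t\in[n].
\end{aligned}
\end{equation}
By Schur complements this is an SDP. For a finite cost, $L=\infty$ forces $\kappa=0$, and $\ell=\infty$ forces $A\Phi=0$. We set $\varrho=\infty$ if no feasible point has finite cost. On the feasible set all terms of the cost are nonnegative and its sublevel sets are compact. Hence a finite minimum is attained, and it is positive because $G\ne0$.

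The constraints imply that, for every $\theta^*$ and all finite noise variances,
\begin{equation}\label{eq:dominate}
\BE\norm{Ty-G\theta^*}^2\le\BE[y\tr Ay]+\kappa\norm{\theta^*}^2.
\end{equation}
Thus \eqref{eq:sdp} selects a regularized linear estimator together with a conservative quadratic estimate of its error.

The second measure is a trimmed modulus of continuity. With $\Phi_{-S}$ denoting $\Phi$ without the rows in $S$, let
\begin{equation}\label{eq:omega}
\omega_k\defeq\max_{|S|\le k}\,\sup\{\norm{G\theta}:\norm\theta\le L,\ \norm{\Phi_{-S}\theta}\le\sigma\}.
\end{equation}
For finite $L$, the supremum is within a factor $\sqrt2$ of $\sigma\norm{G(\Phi_{-S}\tr\Phi_{-S}+\sigma^2L^{-2}I)^{-1/2}}$.

\section{The studentized SPS algorithm}
\subsection{The indicator algorithm}
For $b\in[0,\infty]$, the optimal ridge cost defines a seminorm on $\BR^n$,
\begin{equation}\label{eq:semi}
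|v|_b^2\defeq\min_{\vartheta}\big\{\norm{v-\Phi\vartheta}^2+(\sigma/b)^2\norm\vartheta^2\big\}=v\tr\Pi_bv.
\end{equation}
Here $\Pi_b=(I+b^2\Phi\Phi\tr/\sigma^2)^{-1}$ for finite $b$, and $\Pi_\infty$ is the LS residual projection. Clearly,
\begin{equation}\label{eq:semifacts}
|v|_L\le|v|_\ell\le\norm v,\qquad|\Phi\theta|_b\le\sigma\ \text{ if }\norm\theta\le b,
\end{equation}
and $|\Phi\theta|_\infty=0$.

Given $\delta\in(0,1)$, we use throughout
\begin{equation}
k\defeq\lceil\log_2(2/\delta)\rceil,\qquad\eta\defeq\delta/20.
\end{equation}
If $\varrho+\omega_k=\infty$, both the region and the ellipsoid below are defined to be $\BR^d$. Otherwise let $(T,A,\kappa)$ solve \eqref{eq:sdp}. Define the empirical noise scale $\hs(y)$ as the largest of
\begin{gather}
\max_t\frac{|e_t\tr\Pi_\ell y|}{|e_t|_\ell},\qquad
\max_{c\ k\text{-sparse}}\frac{|c\tr\Pi_Ly|}{|c|_L},\label{eq:scale1}\\
\frac{\sigma^2}{\varrho^2}\max_t\frac{|e_t\tr Ay|}{|e_t|_\ell},\qquad
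\frac{\sigma^2}{\varrho^2}\norm{Ay},\qquad
\frac\sigma\varrho\,|y\tr Ay|^{1/2},\label{eq:scale2}
\end{gather}
and, if $L<\infty$, also $\sigma$. The region $\CC_\delta$ consists of the parameters accepted in Table \ref{tab:ind}. It is a data perturbation method in the sense of \citet{kolumban2015}, run over all sign vectors. For $L=\infty$ it depends on $(\sigma,\ell)$ only through the ridge parameter $\sigma^2/\ell^2$.

\begin{table}[t]
\centering
\caption{Pseudocode: Studentized SPS-Indicator $(\theta)$}\label{tab:ind}
\begin{tabular}{p{10pt}p{205pt}}
\hline
1.& Return 0 if $\norm\theta>L$.\\
2.& For each $\alpha\in\{-1,1\}^n$, form the perturbed output
$y^\alpha\defeq\Phi\theta+\alpha\circ(y-\Phi\theta)$ and the ratio
\[Z_\alpha\defeq\norm{Ty^\alpha-G\theta}\,/\,\hs(y^\alpha).\]\\
3.& Return 1 if $Z_\alpha\ge Z_{(1,\dots,1)}$ for more than $\delta2^n$ of the vectors $\alpha$, and 0 otherwise.\\
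\hline
\end{tabular}
\end{table}

\begin{thm}\label{thm:cover}
{\em The region $\CC_\delta$ is $\delta$-valid.}
\end{thm}
\begin{pf}
Given the magnitudes $|W_t|$, the noise signs can be taken uniform on $\{-1,1\}^n$. At $\theta=\theta^*$, the observed ratio is therefore a uniformly chosen entry of a fixed list of $2^n$ values. At most $\delta2^n$ entries lead to rejection in Step 3.\hfill$\qed$
\end{pf}

\subsection{The ellipsoidal outer approximation}
The outer ellipsoid needs no sign perturbations:
\begin{equation}\label{eq:eoa}
\CO_\delta\defeq\Big\{\theta:\norm{G\theta-Ty}\le\frac{36}{\eta^5}\,\frac{\hs(y)}\sigma\,(\varrho+\omega_k)\Big\}.
\end{equation}
Its numerical constant is far too large for practical use. The constant serves the analysis and plays no role in $\CC_\delta$.

Computing \eqref{eq:eoa} takes one SDP and a search over subsets of size at most $k$, which is polynomial for fixed $\delta$. When $k$ is part of the input, even deciding whether $\omega_k<\infty$ is NP-hard. Indeed, for $G=I$, $L=\infty$ and $\tilde R\succ0$, it asks whether the range of $\Phi$ contains a nonzero $k$-sparse vector \citep{tp2014}.

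\section{Optimal sample complexity}
In this section we bound the size of the ellipsoid and show that no valid region is substantially smaller.

\begin{thm}\label{thm:main}
{\em For every $\Phi$, $G$, $\sigma$, $\ell\le L$ and $\delta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] $\CC_\delta\subseteq\CO_\delta$ for every $y$. Hence $\CO_\delta$ is $\delta$-valid.
\item[(ii)] Under Assumptions \ref{as:valid} and \ref{as:size}, for every $\beta\in(0,1)$, with probability (w.p.) at least $1-\beta$,
\begin{equation}\label{eq:upper}
\diam(\CO_\delta)\le C\delta^{-5}\sqrt{k\ln(2n/\beta)}\;(\varrho+\omega_k).
\end{equation}
\item[(iii)] Let $\CC$ be any $(\delta/32)$-valid region. For every finite $r\le(\varrho+\omega_k)/200$, there is a $\theta^*$ with $\norm{\theta^*}\le\ell$ such that, under i.i.d.\ $\mathcal N(0,\sigma^2)$ noise,
\begin{equation}
\BP(\diam(\CC)\ge r)\ge3/5.
\end{equation}
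\end{enumerate}}
\end{thm}

Part (iii) covers regions of any shape, including those tuned to $\sigma$ and $\ell$. The theorem thus identifies the excitation that distribution-free identification needs. Along a sequence of experiments, uniformly shrinking regions exist at every confidence level if $(\varrho+\omega_k)\sqrt{\ln n}\to0$ for every $k$, and only if $\varrho+\omega_k\to0$ for every $k$.

The main difficulty is in (i). Inequality \eqref{eq:dominate} involves the mean of $y\tr Ay$, while only one realization is observed. Concentration bounds do not close this gap, because they involve the unknown noise magnitudes. We use anti-concentration instead. After a few large noise terms have been absorbed into the parameter, a quadratic form with a large mean is unlikely to look small.

\begin{pf}
We first state three lemmas. In the first two, $\alpha_t$ are independent uniform signs, $0<\eta\le1/16$ and $K\defeq7\eta^{-3/2}$. These two lemmas are related to the anti-concentration results of \citet{cw2001} and \citet{moo2010}. Our proofs use a clipped test function, a device from Stein's method \citep{cgs2011}.

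\begin{lem}\label{lem:linear}
{\em Let $X=x_0+\sum_{t\ge1}\alpha_tx_t$, with fixed Euclidean vectors $x_t$. Then, w.p.\ at least $1-2\eta$,
\[(\BE\norm X^2)^{1/2}\le K\max\{\norm X,\max\nolimits_{t\ge1}\norm{x_t}\}.\]}
\end{lem}

\begin{lem}\label{lem:quad}
{\em Let $f=f_0+g\tr\alpha+\frac12\alpha\tr H\alpha$, where $H$ is symmetric with zero diagonal. Put $\nabla\defeq g+H\alpha$ and
\[M\defeq\max\{|f|,\ \max\nolimits_t|\nabla_t|,\ \max\nolimits_{s,t}|H_{st}|\}.\]
Then $\BE f\le62\,\eta^{-5}M$ w.p.\ at least $1-6\eta$.}
\end{lem}

The third lemma is the dual form of \eqref{eq:sdp}. For $\Sigma\succeq0$ and diagonal $D\succeq0$, let
\[\mathcal B(\Sigma,D)\defeq\min_T\trace\big[(G-T\Phi)\Sigma(G-T\Phi)\tr+TDT\tr\big].\]
This is the trace of the posterior covariance of $G\theta$ when $\theta\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,D)$ are independent. It is monotone and positively homogeneous in $(\Sigma,D)$.

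\begin{lem}\label{lem:dual}
{\em If $L<\infty$, then $\varrho^2$ is the maximum of $\mathcal B(\Sigma,D)$ over the pairs with $\trace\Sigma\le L^2$ and
\begin{equation}\label{eq:frisch}
\begin{aligned}
\Phi\Sigma\Phi\tr+D={}&\Phi\Sigma_0\Phi\tr+\sigma^2(I+E)\\
&+\tfrac{\sigma\ell}2(\Phi N+N\tr\Phi\tr)
\end{aligned}
\end{equation}
for some $\Sigma_0\succeq0$, symmetric $E$, and $N$ with $\trace\Sigma_0\le\ell^2$, $\fro E\le1$ and $\norm N_*\le1$. In general, $\varrho$ is the supremum of its values at the finite radii $\min\{\ell,b\}$ and $\min\{L,b\}$, $b>0$.}
\end{lem}

The lemmas are proved in Sections \ref{sec:linear}--\ref{sec:dual}. For (i) and (ii) we may assume $\varrho+\omega_k<\infty$. We will use
\begin{equation}\label{eq:Abound}
|u\tr Av|\le(\varrho/\sigma)^2\,|u|_\ell\,|v|_\ell,\qquad\norm T\le\varrho/\sigma.
\end{equation}
The second bound follows from $\fro T^2\le\trace A$. For the first, write $u=\Phi\vartheta+z$ with $\vartheta$ optimal in \eqref{eq:semi}. Expanding gives
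\[\sigma^2|u\tr Au|\le\big(\sigma^2\norm A+\sigma\ell\norm{A\Phi}+\ell^2\norm{\Phi\tr A\Phi}\big)|u|_\ell^2.\]
The bracket is at most $\varrho^2$, since $\Phi\tr A\Phi\succeq-\kappa I$ and $\ell\le L$. Polarization yields \eqref{eq:Abound}.

\smallskip
{\em Part (i).} Fix $\theta$ with $\norm\theta\le L$ and numbers $a_t\ge0$. Let $y=\Phi\theta+\sum_t\alpha_ta_te_t$ and $\hs=\hs(y)$. We prove that
\begin{equation}\label{eq:pivot}
\BP\big(\norm{Ty-G\theta}\le36\eta^{-5}(\hs/\sigma)(\varrho+\omega_k)\big)\ge1-\delta.
\end{equation}
Apply this with $a_t$ equal to the absolute residuals of the observed data at $\theta$. It shows that at most $\delta2^n$ of the ratios $Z_\alpha$ exceed $36\eta^{-5}(\varrho+\omega_k)/\sigma$. Every $\theta\notin\CO_\delta$ is therefore rejected, which gives (i).

{\em Step 1: few noise terms are large.} Let $j\defeq\lceil\eta^{-2}\rceil$. Let $J$ index the $j-1$ largest values of $a_t|e_t|_\ell$, with $J=[n]$ if $n<j$. Then $|J|\le\eta^{-2}$. We claim that, w.p.\ at least $1-\eta$,
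\begin{equation}\label{eq:E1}
a_t|e_t|_\ell\le\hs\qquad\text{for all }t\notin J.
\end{equation}
We use the theorem of \citet{kleitman1970}; see also \citep[Ch.~4]{bollobas1986}. If $j$ vectors of a normed space have norm at least $\tau>0$, then an open ball of radius $\tau$ contains at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ of their $2^j$ signed sums. By taking a quotient, the same holds for seminorms.

Let $\tau\defeq\max_{t\notin J}a_t|e_t|_\ell$, and assume $\tau>0$, as otherwise there is nothing to prove. The first expression in \eqref{eq:scale1} is a seminorm of $y$, and its value at $a_te_t$ is at least $a_t|e_t|_\ell$. This is at least $\tau$ for $j$ indices. Conditioning on the other signs gives $\BP(\hs<\tau)\le j^{-1/2}\le\eta$.

{\em Step 2: all noise terms are close to one coordinate subspace.} For $S\subseteq[n]$, let $r_{t,S}$ be $a_te_t$ minus a $|\cdot|_L$-nearest point of $\BR^S$. It is supported on $S\cup\{t\}$, and $r_{t,S}\tr\Pi_Le_s=0$ for $s\in S$. Start from $S_0=\emptyset$. For $i=0,\dots,k-1$, let $t_i$ maximize $|r_{t,S_i}|_L$, call the maximum $p_i$, and set $S_{i+1}=S_i\cup\{t_i\}$.

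Let $S$ be the set $S_i$ with the smallest $p_i$. It has fewer than $k$ elements and does not depend on the signs. We claim that, w.p.\ at least $1-2^{-k}$,
\begin{equation}\label{eq:E2}
|r_{t,S}|_L\le\hs\qquad\text{for all }t\in[n].
\end{equation}
This is trivial if some $p_i=0$. Otherwise the $t_i$ are distinct. Put $X_i\defeq r_{t_i,S_i}\tr\Pi_Ly/p_i$, so that $|X_i|\le\hs$ by \eqref{eq:scale1}. By orthogonality, $X_i=p_i\alpha_{t_i}+X_i'$, where $X_i'$ and $X_{i+1},\dots,X_{k-1}$ depend only on the signs outside $S_{i+1}$. Given those signs, $|X_i|<p_i$ holds for at most one value of $\alpha_{t_i}$. By induction,
\[\BP(|X_i|<p_i\text{ for all }i)\le2^{-k}.\]
Outside this event $\min_ip_i\le\hs$, which is \eqref{eq:E2}.

{\em Step 3: the large terms are absorbed into the parameter.} From now on we condition on $(\alpha_t)_{t\in J}$. Expectations refer to the remaining signs, and bounds in terms of $\hs$ are asserted on the events \eqref{eq:E1} and \eqref{eq:E2}. Write
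\begin{equation}\label{eq:pieces}
w_J\defeq\sum_{t\in J}\alpha_ta_te_t=v+\sum_{t\in J}\alpha_tr_{t,S},\qquad v\in\BR^S.
\end{equation}
If $|v|_L>0$, consider $X\defeq v\tr\Pi_Ly/|v|_L$. We have $|X|\le\hs$. For $t\notin J$, the coefficient of $\alpha_t$ in $X$ is at most $a_t|e_t|_L\le\hs$ in absolute value. Lemma \ref{lem:linear} gives $\BE X\le K\hs$, except on an event of probability $2\eta$. On the other hand,
\[\BE X\ge|v|_L-|\Phi\theta|_L-\sum_{t\in J}|r_{t,S}|_L\ge|v|_L-(1+|J|)\hs.\]
Here we used that $|\Phi\theta|_L\le\sigma\le\hs$ for finite $L$, and $|\Phi\theta|_\infty=0$. Hence the seminorms of the pieces on the right of \eqref{eq:pieces} sum to at most
\[(K+1+2|J|)\,\hs\le\nu\defeq4\eta^{-2}\hs.\]

Each piece $c$ is $k$-sparse. By \eqref{eq:semi}, $c=\Phi\vartheta_c+z_c$ with $\norm{z_c}\le|c|_L$ and $(\sigma/L)\norm{\vartheta_c}\le|c|_L$. Outside the support of $c$ we have $\Phi\vartheta_c=-z_c$. So \eqref{eq:omega} and scaling give $\norm{G\vartheta_c}\le\omega_k|c|_L/\sigma$. Summing over the pieces, $w_J=\Phi\vartheta+z$, where $\vartheta$ and $z$ do not depend on the remaining signs, and
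\begin{equation}\label{eq:absorb}
\norm z\le\nu,\quad(\sigma/L)\norm\vartheta\le\nu,\quad\norm{G\vartheta}\le\omega_k\nu/\sigma.
\end{equation}

{\em Step 4: the quadratic form controls the rest.} Let $\theta^\circ\defeq\theta+\vartheta$, $U\defeq(\varrho\nu/\sigma)^2$ and
\[y^\circ\defeq y-z=\Phi\theta^\circ+\sum_{t\notin J}\alpha_ta_te_t.\]
The polynomial $f\defeq(y^\circ)\tr Ay^\circ$ has the form in Lemma \ref{lem:quad}, with $H_{st}=2a_sa_tA_{st}$ for $s\ne t$ and $\nabla_t=2a_te_t\tr Ay^\circ-2\alpha_ta_t^2A_{tt}$. From \eqref{eq:scale2}, \eqref{eq:Abound}, \eqref{eq:E1} and \eqref{eq:absorb},
\begin{align*}
|f|&\le|y\tr Ay|+2\nu\norm{Ay}+\nu^2\norm A\le(\varrho/\sigma)^2(\hs+\nu)^2,\\
|\nabla_t|&\le(\varrho/\sigma)^2\big(2\hs(\hs+\nu)+2\hs^2\big),\\
|H_{st}|&\le2(\varrho/\sigma)^2\hs^2.
\end{align*}
Since $\nu\ge1600\,\hs$, we get $M\le1.01\,U$. Thus $\BE f\le63\eta^{-5}U$, except on an event of probability $6\eta$.

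Next, $\kappa\norm{\theta^\circ}^2\le4U$. Indeed, $\kappa=0$ if $L=\infty$. Otherwise $\sigma\le\nu$, so $\norm{\theta^\circ}\le2L\nu/\sigma$, and $\kappa L^2\le\varrho^2$. Applying \eqref{eq:dominate} to $y^\circ$ gives
\[\BE\norm{Ty^\circ-G\theta^\circ}^2\le\BE f+\kappa\norm{\theta^\circ}^2\le64\eta^{-5}U.\]
By Markov's inequality, the squared error exceeds $1/\eta$ times its mean w.p.\ at most $\eta$. Outside this event too,
\begin{align*}
\norm{Ty-G\theta}&\le\norm{Ty^\circ-G\theta^\circ}+\norm{Tz}+\norm{G\vartheta}\\
&\le(8\eta^{-3}\varrho+\varrho+\omega_k)\,\nu/\sigma\\
&\le36\eta^{-5}(\hs/\sigma)(\varrho+\omega_k).
\end{align*}
The excluded events have total probability at most $2^{-k}+10\eta\le\delta$. This proves \eqref{eq:pivot}.

\smallskip
{\em Part (ii).} For $x\ge1$ and a fixed matrix $H$, each of
\begin{align}
|w\tr Hw-\BE w\tr Hw|&\le C\sigma^2(\sqrt x\,\fro H+x\norm H),\label{eq:hw1}\\
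\norm{Hw}&\le C\sigma(\fro H+\sqrt x\,\norm H)\label{eq:hw2}
\end{align}
holds w.p.\ at least $1-2\exp(-x)$. The first is the Hanson--Wright inequality \citep{rv2013}, and the second follows by applying it to $H\tr H$. Take $x=Ck\ln(2n/\beta)$, which permits a union bound over $2n+n^k+3$ such events. We bound the terms defining $\hs$.

By \eqref{eq:semifacts} and \eqref{eq:Abound}, each scaled ratio in the two maxima over $t$ has the form $|\mu+u\tr w|$, with $|\mu|\le\sigma$ and $\norm u\le1$. For a fixed support $S$, the second maximum in \eqref{eq:scale1} equals $\norm{P_S\Pi_L^{1/2}y}$, where $P_S$ projects orthogonally onto $\Pi_L^{1/2}\BR^S$. This is at most $\sigma+\norm{Hw}$, with $\norm H\le1$ and $\fro H\le\sqrt k$. By \eqref{eq:hw2}, all these terms are at most $C\sigma\sqrt x$.

For the last two terms, note that $\sigma\norm{A\Phi\theta^*}$, $\sigma^2\fro A$ and $|(\Phi\theta^*)\tr A\Phi\theta^*|$ are at most $\varrho^2$. As $A_{tt}\ge0$, also $0\le\BE w\tr Aw\le\sigma^2\trace A\le\varrho^2$. Then \eqref{eq:hw1} and \eqref{eq:hw2} give $\sigma\norm{Ay}\le C\sqrt x\varrho^2$ and $|y\tr Ay|\le Cx\varrho^2$. Hence $\hs\le C\sigma\sqrt x$, and \eqref{eq:upper} follows.

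\smallskip
{\em Part (iii).} Let $\delta'\defeq\delta/32$, so that $2^k\delta'\le1/8$. We may assume $r>0$. Then either $\omega_k>2r$ or $\varrho>100r$.

{\em Case $\omega_k>2r$.} Choose $S$ and $\theta$ with $|S|\le k$, $\norm\theta\le L$, $\norm{\Phi_{-S}\theta}\le\sigma/2$ and $\norm{G\theta}\ge r$. Let $\theta$ be the true parameter. Take i.i.d.\ $\mathcal N(0,\sigma^2)$ noises, and for $t\in S$ add $\alpha_t\varphi_t\tr\theta$ with independent signs. Assumption \ref{as:valid} holds.

With probability at least $2^{-k}$, all these signs equal $-1$. Given this event, $\theta\notin\CC$ has probability at most $2^k\delta'\le1/8$, and the law of $y$ is within total variation distance $1/5$ of $\mathcal N(0,\sigma^2I)$. So, under $\theta^*=0$ and Gaussian noise, $\CC$ contains both $0$ and $\theta$ w.p.\ at least $1-\delta'-1/8-1/5\ge3/5$.

{\em Case $\varrho>100r$.} As in \citep{jn2018}, we turn a dual solution into a Gaussian prior. Two Gaussian facts are needed. First, suppose $\Delta\defeq\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}-I$ has $\fro\Delta\le1/2$. Pinsker's inequality and $u-\ln(1+u)\le u^2$ for $|u|\le1/2$ give
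\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathcal N(0,\Omega_0),\mathcal N(0,\Omega_1)\big)\le\fro\Delta/2.
\end{equation}
Second, let $X$ be Gaussian with any mean and with covariance eigenvalues $s_i$. Markov's inequality for $\exp(-\norm X^2/(2r^2))$ gives
\begin{equation}\label{eq:ball}
\BP(\norm X\le r)\le\frac{1.65}{\prod_i(1+s_i/r^2)^{1/2}}\le\frac{1.65\,r}{(\sum_is_i)^{1/2}}.
\end{equation}

By the last claim of Lemma \ref{lem:dual}, we may shrink $\ell$ and $L$ to finite values while keeping $\varrho>100r$. Take a maximizer in that lemma. The singular value decomposition of $N$ gives $\ell N=VF$, with $\fro V\le\ell$ and $\fro F\le1$. Let $\epsilon=1/100$, and consider two models with independent $\theta$ and $w$:
\begin{align*}
\BP_0:\ &\theta\sim\mathcal N(0,\epsilon(\Sigma_0+VV\tr)),\quad w\sim\mathcal N(0,\sigma^2I);\\
\BP_1:\ &\theta\sim\mathcal N(0,\epsilon(\Sigma+VV\tr)),\\
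&w\sim\mathcal N(0,\epsilon D+(1-\epsilon)\sigma^2I).
\end{align*}
By \eqref{eq:frisch}, their output covariances satisfy
\[\Omega_1-\Omega_0=\epsilon\sigma^2E+\tfrac{\epsilon\sigma}2\big(\Phi VF+(\Phi VF)\tr\big).\]
We have $\sigma\norm{\Omega_0^{-1/2}}\le1$ and $\norm{\Omega_0^{-1/2}\Phi V}\le\epsilon^{-1/2}$. Therefore $\fro\Delta\le\epsilon+\sqrt\epsilon$, and by \eqref{eq:tv} the output laws are within $0.055$.

Under $\BP_1$ the noises are independent and symmetric, and $\norm\theta>L$ has probability at most $2\epsilon$. So $\BP_1(\theta\notin\CC)\le\delta'+0.02$. The posterior covariance of $G\theta$ has trace at least $\epsilon\mathcal B(\Sigma,D)=\epsilon\varrho^2>100r^2$. Conditioning on $y$ and on any randomization, \eqref{eq:ball} gives $\BP_1(\theta\in\CC,\ \diam(\CC)\le r)\le0.165$. Altogether,
\[\BP_0(\diam(\CC)\le r)\le0.055+\delta'+0.02+0.165<0.28.\]
Finally, $\BP_0(\norm\theta>\ell)\le0.02$. Averaging over the prior shows that some $\theta^*$ with $\norm{\theta^*}\le\ell$ has the required property.\hfill$\qed$
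\end{pf}

\subsection{Proof of Lemma \ref{lem:linear}}\label{sec:linear}
For a function $F$ of the signs, let $F^{(t)}$ be its value after flipping $\alpha_t$, and let $\partial_tF\defeq(F-F^{(t)})/2$. Put $s^2\defeq\sum_{t\ge1}\norm{x_t}^2$, $m\defeq\max_{t\ge1}\norm{x_t}$ and $\tau\defeq\eta s/3$. We first show that $\max\{\norm X,m\}\ge\tau$ w.p.\ at least $1-\eta$. For this we may assume $m<\tau$.

Let $\psi$ be the projection onto the centered ball of radius $3\tau$. Since $\partial_tX=\alpha_tx_t$ is odd in $\alpha_t$,
\[\sum_t\BE\langle\partial_t\psi(X),\partial_tX\rangle=\BE\langle\psi(X),X-x_0\rangle\le3\tau s.\]
Each inner product on the left is nonnegative, as projections onto convex sets are monotone. If $\norm X\le\tau$, then $X$ and $X^{(t)}$ both lie in the ball, and the inner product equals $\norm{x_t}^2$. Hence $s^2\,\BP(\norm X\le\tau)\le3\tau s$, that is, $\BP(\norm X\le\tau)\le\eta$.

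By Chebyshev's inequality, $\norm{X-x_0}\le s/\sqrt\eta$ w.p.\ at least $1-\eta$. On both events,
\begin{align*}
(\BE\norm X^2)^{1/2}&\le\norm{x_0}+s\le\norm X+2s/\sqrt\eta\\
&\le K\max\{\norm X,m\},
\end{align*}
as claimed.\hfill$\qed$

\subsection{Proof of Lemma \ref{lem:quad}}\label{sec:quad}
Let $v^2\defeq\BE\norm\nabla^2=\norm g^2+\fro H^2$. If $v=0$, then $f$ is constant, so assume $v>0$. Let $m\defeq\max_t\norm{He_t}$, attained at $t^*$. Apply Lemma \ref{lem:linear} to the scalar $\nabla_{t^*}$ and to the vector $\nabla$. With probability at least $1-4\eta$,
\begin{equation}\label{eq:two}
m\le KM,\qquad v\le K\max\{\norm\nabla,m\}.
\end{equation}

We have $\partial_tf=\alpha_t\nabla_t$. The sum $\sum_t\partial_tf=g\tr\alpha+\alpha\tr H\alpha$ has second moment $\norm g^2+2\fro H^2\le2v^2$. Let $\tau\defeq\eta v/(5K^2)$, and let $\psi$ clip its argument to $[-3\tau,3\tau]$. As in the previous proof,
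\[\sum_t\BE[\partial_t\psi(f)\,\partial_tf]=\BE\Big[\psi(f)\sum_t\partial_tf\Big]\le5\tau v.\]
The products on the left are nonnegative. If $M\le\tau$, then $|f|\le\tau$ and $|f^{(t)}|\le3\tau$ for all $t$, so they sum to $\norm\nabla^2$. Consequently,
\begin{equation}\label{eq:grad}
\BP(M\le\tau,\ \norm\nabla\ge v/K)\le5\tau K^2/v=\eta.
\end{equation}

Suppose \eqref{eq:two} holds and the event in \eqref{eq:grad} does not. If $m\ge v/K$, then $v\le K^2M$. Otherwise $\norm\nabla\ge v/K$, so $M>\tau$. In both cases $v\le5K^2M/\eta=245\eta^{-4}M$.

The variance of $f$ is at most $v^2$, so $\BE f\le f+v/\sqrt\eta$ w.p.\ at least $1-\eta$. As $\sqrt\eta\le1/4$, we obtain $\BE f\le62\eta^{-5}M$ w.p.\ at least $1-6\eta$.\hfill$\qed$

\subsection{Proof of Lemma \ref{lem:dual}}\label{sec:dual}
For finite radii, \eqref{eq:sdp} is convex, has finite value, and is strictly feasible: take $T=0$, $A=I$ and $\kappa$ large. So strong duality holds and the dual is attained. Introduce multipliers $\Sigma\succeq0$ and diagonal $D\succeq0$ for the two constraints. Minimizing the Lagrangian over $T$ leaves
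\[\mathcal B(\Sigma,D)+\kappa(L^2-\trace\Sigma)+h(A)-\trace[A(\Phi\Sigma\Phi\tr+D)].\]
By \eqref{eq:h}, $h$ is the support function of the compact convex set formed by the right-hand sides of \eqref{eq:frisch}. The infimum over $A$ and $\kappa\ge0$ is therefore $\mathcal B(\Sigma,D)$ if $\trace\Sigma\le L^2$ and \eqref{eq:frisch} holds, and $-\infty$ otherwise. This proves the first claim.

The value of \eqref{eq:sdp} is nondecreasing in both radii. Suppose the truncated values stay bounded as $b\to\infty$. Then the minimizers are bounded, and a subsequence converges to a feasible point. This point has $\kappa=0$ if $L=\infty$, and $A\Phi=0$ if $\ell=\infty$. Its cost is thus at most the limit of the truncated values.\hfill$\qed$

\section{Examples}
\subsection{Ridge regression and least squares}
We now evaluate $\varrho+\omega_k$ in three standard settings. Let
\[\mathcal R\defeq\min_T\big\{\ell^2\norm{G-T\Phi}^2+\sigma^2\fro T^2\big\}\]
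be the best worst-case mean squared error of a linear estimator. When $\tilde R\succ0$, write $F\defeq G\tilde R^{-1}\Phi\tr$ and $P\defeq\Pi_\infty$.

\begin{prop}\label{prop:cases}
{\em (a) Let $0<\ell=L<\infty$ and $\lambda=\sigma^2/\ell^2$. If $\varphi_t\tr R^{-1}\varphi_t\le1/(2k)$ for all $t$, then $\varrho^2+\omega_k^2\asymp\mathcal R$.

(b) Let $L=\infty$ and $\tilde R\succ0$. If $\varphi_t\tr\tilde R^{-1}\varphi_t\le1/(2k)$ for all $t$, then
\[\varrho^2+\omega_k^2\asymp\mathcal R+\sigma^2\fro{G\tilde R^{-1}G\tr}.\]

(c) Let $\ell=L=\infty$ and $\tilde R\succ0$. Then $\varrho^2\le\sigma^2\mathcal V\le6\varrho^2$, where $\mathcal V$ is the supremum of $\trace(FDF\tr)$ over diagonal $D\succeq0$ with $\fro{P(D-I)P}\le1$.}
\end{prop}

Part (a) needs no rank condition, and shows how a known norm bound compensates for poor excitation. For $G=x\tr$ it gives the width $\sigma(x\tr R^{-1}x)^{1/2}$, with no factor $\sqrt d$.

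Part (b) is the setting of \citet{sc2026}. For $G=R^{1/2}$ and any $\lambda>0$, the ridge estimator shows that $\varrho^2+\omega_k^2$ is at most of order
\[\lambda\ell^2+\sigma^2\trace(\tilde RR^{-1})+\sigma^2\fro{I+\lambda\tilde R^{-1}}.\]
The last term is also a lower bound. In the same normalization, their bound has order $d(\sigma^2+\lambda\ell^2)(1+\lambda/\lambda_{\min}(\tilde R))$.

Part (c) allows arbitrary leverages. It identifies $\varrho^2$, up to a constant, with the largest LS error over the variance profiles that the residuals cannot distinguish from constant variance.

\begin{pf}
The constraints of \eqref{eq:sdp} always give $\mathcal R\le\varrho^2$. For the upper bounds in (a) and (b), let $T$ attain $\mathcal R$, and note that $k\ge2$.

(a) Take $\kappa=\norm{G-T\Phi}^2$ and $A=2\Pi_\ell\diag(\norm{Te_t}^2)\Pi_\ell$. This is feasible because $(\Pi_\ell)_{tt}\ge3/4$. Since $\ell\norm{\Pi_\ell\Phi}\le\sigma$, each term of $h(A)$ is at most $2\sigma^2\fro T^2$. For $\theta$ in \eqref{eq:omega}, the deleted rows contribute at most half of $\theta\tr R\theta$. Hence $\theta\tr R\theta\le4\sigma^2$, and $\norm{G\theta}\le\ell\norm{G-T\Phi}+2\sigma\norm T$.

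(b) Let $A_1\defeq(F-T)\tr(F-T)$. We correct its diagonal with the Hadamard system of \citet{rao1970}. Diagonal dominance gives $P\circ P\succeq\frac38I$. Let $c$ solve $(P\circ P)c=\diag(A_1-T\tr T)$, and put $A\defeq A_1-P\diag(c)P$. With $\kappa=0$, both constraints hold with equality. Moreover,
\begin{align*}
\fro{A_1}+\fro A&\le C(\fro{FF\tr}+\fro T^2),\\
\sigma\ell\norm{A\Phi}&\le\sigma\norm{A_1}^{1/2}\,\ell\norm{G-T\Phi},
\end{align*}
and $FF\tr=G\tilde R^{-1}G\tr$. This bounds $\varrho^2$. Also, $\Phi_{-S}\tr\Phi_{-S}\succeq\tilde R/2$ gives $\omega_k^2\le2\sigma^2\norm{FF\tr}$. Conversely, any feasible $(T,A,0)$ has $G\tr G\preceq2\Phi\tr(A+T\tr T)\Phi$. Multiplying on both sides by $\tilde R^{-1/2}$ gives $\fro{FF\tr}\le2\fro A+2\trace A$.

(c) If $\mathcal V<\infty$, Lagrange duality gives a symmetric $X$ with $(PXP)_{tt}\ge\norm{Fe_t}^2$ and $\trace(PXP)+\fro X=\mathcal V$. Then $(F,PXP,0)$ is feasible, with cost at most $\sigma^2\mathcal V$. Conversely, a feasible point of finite cost has $A=PAP$ and $T\Phi=G$, so $F=T-TP$. An admissible $D$ has $PDP\preceq2P$. Therefore
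\begin{align*}
\trace(FDF\tr)&\le2\trace(AD)+4\fro T^2\\
&\le6\trace A+2\fro A,
\end{align*}
which completes the proof.\hfill$\qed$
\end{pf}

\subsection{Impulses with weak probing}
Let $\sigma=1$, $G=I$ and $L=\infty$. Fix $\delta\le1/8$, and let $d\to\infty$. Each coordinate $j\in[d]$ is measured once with the strong regressor $e_j$, and $k$ times with the weak regressor $\gamma e_j/\sqrt k$, where $\gamma\le1$. Deleting $k$ rows leaves every coordinate measured, so $\omega_k^2\le k/\gamma^2$.

{\em Unknown noise can cost a power of $d$.} Take $\ell=0$ and $\gamma=d^{-1/4}$. With known Gaussian noise, a squared diameter of order $\sqrt d$ is attainable at $\theta^*=0$ \citep{baraud2004}, and $\omega_k^2\le k\sqrt d$. Now let $\Sigma=aI$ with $a=d^{-1/4}/2$, and choose $D$ so that $\Phi\Sigma\Phi\tr+D$ has unit diagonal. Then $D\succeq I/2$, and \eqref{eq:frisch} holds with $\fro E^2\le3a^2\gamma^2d<1$. Lemma \ref{lem:dual} gives
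\[\varrho^2\ge\frac d{a^{-1}+4}\ge\frac{d^{3/4}}6.\]

{\em The logarithm in \eqref{eq:upper} is needed.} Take $\ell=0$ and $\gamma^2=1/d$. Choosing $T=0$ and $A$ as the projection onto the strong samples shows $\varrho^2\le2d$. Consider the parameters $\theta^j\defeq ae_j$, with $a^2=(d\ln d)/2$. Under $\theta^j$, use standard Gaussian noise, and add $\pm a$ to the $j$th strong sample.

With probability $1/2$ this cancels the signal in that sample, and then $y\sim\mathcal N(\mu_j,I)$. The vectors $\mu_j$ are orthogonal, with $\norm{\mu_j}^2=(\ln d)/2$. The uniform mixture of these laws has $\chi^2$-divergence at most $d^{-1/2}$ from $\mathcal N(0,I)$. So, at $\theta^*=0$, any $\delta$-valid region contains $0$ and some $\theta^j$ w.p.\ at least $1-3\delta-o(1)$. Its diameter is then at least of order $\sqrt{d\ln n}$, while $\varrho+\omega_k$ is at most of order $\sqrt d$.

{\em A power of $1/\delta$ in \eqref{eq:upper} is needed.} Take $\ell=\infty$ and $\gamma^2=1/d$, and append one sample with regressor $u\defeq d^{-1/2}(1,\dots,1)\tr$. Let $T$ read off the strong samples. Let $v\tr y$ be their sum minus $\sqrt d$ times the new sample. Then $A=vv\tr$ is feasible, so $\varrho^2\le4d$.

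Give $\theta$ the prior $\mathcal N(0,dI)$. Let $\BP_0$ have standard Gaussian noise, and let $\BP_1$ raise the variance of the strong samples to $s^2$, where $s\defeq1/(8\delta)$. The nonzero eigenvalues of the matrix $\Delta$ in \eqref{eq:tv} are those of
\[(s^2-1)\big[I-((1+2/d)I+uu\tr)^{-1}\big].\]
One of them lies in $[0,s^2-1]$, so along its eigenvector the density ratio is at least $1/s$. The others lie in $[0,2s^2/d]$ and contribute $o(1)$ in total variation. Thus $\BP_1(\mathcal E)\ge(\BP_0(\mathcal E)-o(1))/s$ for every observable event $\mathcal E$.

Under $\BP_1$, the posterior covariance has trace at least $ds^2/2$ for large $d$. Let $\CC$ be $\delta$-valid and $\mathcal E\defeq\{\diam(\CC)\le s\sqrt d/5\}$. By \eqref{eq:ball}, $\BP_1(\mathcal E)\le2\delta$, so $\BP_0(\mathcal E)\le1/4+o(1)$. A diameter of order $\sqrt d/\delta$ is therefore unavoidable, although $\varrho+\omega_k\le(2+\sqrt k)\sqrt d$.

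\section{Conclusion}
We characterized the size of distribution-free confidence regions for linear regression with independent symmetric noise. On every design it is governed by $\varrho+\omega_k$, where $\varrho^2$ is the value of an SDP and $\omega_k$ is a trimmed modulus of continuity. A studentized SPS region attains this size up to $\sqrt{\ln n}$ and a factor depending only on $\delta$, when compared with all regions of miscoverage $\delta/32$.

The best power of $1/\delta$ in \eqref{eq:upper} lies between $1$ and $5$ and remains open. Other directions are an outer ellipsoid with practical constants and the case of regressors generated by feedback.

\begin{thebibliography}{99}

\bibitem[Baraud(2004)]{baraud2004}
Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32, 528--551.

\bibitem[Bollob\'as(1986)]{bollobas1986}
Bollob\'as, B. (1986). \emph{Combinatorics}. Cambridge University Press.

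\bibitem[Cai and Low(2004)]{cailow2004}
Cai, T.T. and Low, M.G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32, 1805--1840.

\bibitem[Carbery and Wright(2001)]{cw2001}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\BR^n$. \emph{Math. Res. Lett.}, 8, 233--248.

\bibitem[Car\`e(2022)]{care2022}
Car\`e, A. (2022). A simple condition for the boundedness of Sign-Perturbed-Sums (SPS) confidence regions. \emph{Automatica}, 139.

\bibitem[Cattaneo et~al.(2018)]{cjn2018}
Cattaneo, M.D., Jansson, M., and Newey, W.K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.}, 113, 1350--1361.

\bibitem[Chen et~al.(2011)]{cgs2011}
Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

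\bibitem[Cs\'aji et~al.(2015)]{csaji2015}
Cs\'aji, B.Cs., Campi, M.C., and Weyer, E. (2015). Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. \emph{IEEE Trans. Signal Process.}, 63, 169--181.

\bibitem[Donoho(1994)]{donoho1994}
Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 238--270.

\bibitem[Frisch(1934)]{frisch1934}
Frisch, R. (1934). \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}. University of Oslo.

\bibitem[Juditsky and Nemirovski(2018)]{jn2018}
Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}, 46, 1603--1629.

\bibitem[Kleitman(1970)]{kleitman1970}
Kleitman, D.J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. \emph{Adv. Math.}, 5, 155--157.

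\bibitem[Kline et~al.(2020)]{kss2020}
Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88, 1859--1898.

\bibitem[Kolumb\'an et~al.(2015)]{kolumban2015}
Kolumb\'an, S., Vajk, I., and Schoukens, J. (2015). Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. \emph{Automatica}, 51, 326--331.

\bibitem[Li(1989)]{li1989}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1001--1008.

\bibitem[Mossel et~al.(2010)]{moo2010}
Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.}, 171, 295--341.

\bibitem[P\"otscher and Preinerstorfer(2025)]{pp2025}
P\"otscher, B.M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory}, 41.

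\bibitem[Rao(1970)]{rao1970}
Rao, C.R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.}, 65, 161--172.

\bibitem[Rudelson and Vershynin(2013)]{rv2013}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82).

\bibitem[Szentp\'eteri and Cs\'aji(2024a)]{sc2024a}
Szentp\'eteri, Sz. and Cs\'aji, B.Cs. (2024a). Sample complexity of the Sign-Perturbed Sums method. arXiv:2409.01243.

\bibitem[Szentp\'eteri and Cs\'aji(2024b)]{sc2024b}
Szentp\'eteri, Sz. and Cs\'aji, B.Cs. (2024b). Finite sample analysis of distribution-free confidence ellipsoids for linear regression. arXiv:2409.08801.

\bibitem[Szentp\'eteri and Cs\'aji(2026)]{sc2026}
Szentp\'eteri, Sz. and Cs\'aji, B.Cs. (2026). Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436.

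\bibitem[Tillmann and Pfetsch(2014)]{tp2014}
Tillmann, A.M. and Pfetsch, M.E. (2014). The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 60, 1248--1259.

\bibitem[Wainwright(2025)]{wainwright2025}
Wainwright, M.J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

\end{thebibliography}

\end{document}
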